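# Inconsistency of Nearest-Neighbor Resampling for Texture Synthesis in Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the nearest-neighbor resampling algorithm of Efros and Leung is inconsistent for Markov random fields, the model that motivates it, and that no fixed window size repairs this. We construct one stationary Markov field on a finite alphabet, with exponentially decaying conditional dependence, in which almost all pixels are blank. For every window size, the fraction of blank pixels in the synthesized image tends to zero as the image grows. This happens in both raster and spiral order, with exact conditional distributions or a large training image, and although every search finds an exact match. More generally, every finite-context autoregressive model of this field with finite log-loss either outputs impossible images or collapses in the same way. We also give strictly positive and smooth versions of the example. The smooth version refutes a consistency theorem stated by Levina and Bickel (2006).

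## 1 Introduction

In texture synthesis, one observes a single image, the exemplar, and must generate a larger image with the same local statistics. The algorithm of Efros and Leung [3] does this one pixel at a time. It looks at the pixels already generated in a window around the next site, searches the exemplar for nearest neighbors of this context, and copies the pixel belonging to one of them. Related schemes are standard in geostatistics [6]. Autoregressive image models with a bounded receptive field [9] replace the search by a fitted conditional distribution.

For sequences, the method goes back to Shannon [11] and reproduces local statistics on outputs of any length. For images, the situation is less clear. The algorithm sometimes starts "growing garbage" [3, 10], which is usually blamed on a shortage of good matches. Levina and Bickel [7] gave the first statistical analysis and posed the choice of a correct window size as an open problem. Behind that problem lies a more basic one. Given a rapidly mixing Markov field and unlimited data, is there any window size that gives approximately correct local statistics on outputs of all sizes?

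In this paper, we prove that the answer is no. Even the distribution of a single pixel can be almost entirely wrong. Table 1 compares this with earlier results.

| Result | Sampler | Field | Conclusion |
|---|---|---|---|
| [7], Theorem 1 | raster, corner window | Markov mesh | consistent at fixed locations |
| [7], Section 4.3 | spiral, $3\times3$ window | mixing | law of the full window need not be exact |
| [7], Theorem 3 | spiral | mixing, smooth densities | asserts consistency on smaller squares |
| [12] | Gibbs sampling | Markov, Dobrushin condition | consistent |
| This paper | raster or spiral, every fixed window | one exponentially mixing Markov field | pixel frequencies almost maximally wrong |

*Table 1: Results on nonparametric resampling of random fields.*

**Contributions**

1. We construct a Markov field on which a generator must collapse if it outputs only possible images and allows every locally possible continuation (Theorem 1).
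2. We apply this to exact conditional distributions and to the resampling algorithm, with finite-sample bounds (Theorem 2). For an $N\times N$ output, exact conditionals need a window radius of order at least $\sqrt{\log N}$, and order $\log N$ suffices.
3. We extend the failure to strictly positive fields and to fields with Lipschitz densities (Theorem 3). The latter contradicts Theorem 3 of [7].

**Related Work** The closest work is [7]. It proves consistency of the one-step conditional distributions and observes that a $3\times3$ window does not reproduce its own law exactly. That observation leaves open whether the error vanishes for large windows. Truquet [12] obtains consistency for general Markov fields under Dobrushin's condition, but replaces the single scan by Gibbs sampling. Emery [4] documents limitations of sequential indicator simulation. In the linear setting, Genin and Kamp [5] showed that a planar least-squares inverse of a given order can be unstable. Recent work studies extrapolation in size for local score models [13] and the validity of local generators learned from one example [8].

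Our proof uses the disagreement argument of van den Berg [1] to establish mixing. Letting the relative age of two structures decide which may erase the other is a known device for cellular automata [2]. Our tiles implement such a rule with nested brackets.

## 2 Description of Algorithm

**Notation** Sites are points of $\mathbb Z^2$, viewed as unit squares. Two sites are adjacent if they share an edge, and $\operatorname{dist}$ is the sup-norm distance. We write $X_E=(X_v)_{v\in E}$ and denote total variation distance by $\|\cdot\|$. A field is *Markov* if its conditional law on any finite set, given the rest, depends only on the adjacent sites. For finite sets $E,F,W$, let
$$\beta(E,F\mid W)=\mathbb E\,\big\|P(X_E\in\cdot\mid X_{F\cup W})-P(X_E\in\cdot\mid X_W)\big\|.$$
For $W=\emptyset$ this is the usual $\beta$-mixing coefficient.

**Setting** Let $P$ be the law of a stationary field. On a discrete alphabet, a finite pattern is *possible* if it has positive probability under $P$. A *generator* draws an $N\times N$ image $X^*$ one pixel at a time, in one of two orders.

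- The *raster scan* fills the rows from top to bottom, each from left to right.
- The *spiral scan* starts from a square seed and repeatedly adds a full side to the current rectangle. It adds the bottom (left to right), the right (upward), the top (right to left) and the left (downward), in turn.

Other spirals are reflections or rotations of this one, and our results transfer to them by transforming the field.

Fix a window radius $w\ge1$. The seed has side at most $2w+1$. The *context* of a site $v$ is the pattern on the previously generated sites within distance $w$ of $v$.

**Nearest-Neighbor Resampling** We compare contexts by any distance that vanishes only on identical patterns.

> **Algorithm NNR.** *Input:* an $n\times n$ exemplar $Y$ drawn from $P$; $w$, $K$, $N$; a scan.
>
> 1. Copy the seed, if there is one, from a random square of $Y$.
> 2. For each remaining site $v$ in scan order:
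>    - Let $v+U$ be the sites of its context.
>    - For each $s$ such that $s$ and $s+U$ lie in the exemplar, compute the distance between $Y_{s+U}$ and $X^*_{v+U}$.
>    - Draw $s$ uniformly from the $K$ nearest positions, breaking ties at random, and set $X^*_v=Y_s$.
>
> *Output:* $X^*$.

Efros and Leung instead draw uniformly from the positions whose distance is at most a fixed multiple of the smallest one. Our results cover both rules.

The *exact generator* draws the seed from $P$ and each further pixel from its conditional law under $P$ given the context. It is the population version of NNR, and it minimizes expected log-loss among models with window radius $w$.

**Remark 1.** In one dimension, the left-to-right exact generator gives every block of $w+1$ symbols its true law. Indeed, each context is contained in the preceding block, so induction applies. In the plane, a context is in general not contained in any earlier window.

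## 3 Inconsistency of nearest-neighbor resampling

In this section, we state the results and outline the argument. Full proofs are in Section 4. The main theorem needs only two properties of the generator.

**Assumption 1.**

1. *Validity.* The output is almost surely a possible pattern.
2. *Coverage.* There is a $\delta>0$ such that at each site outside the seed, given the entire past, every symbol that forms a possible pattern with the context has probability at least $\delta$.

One symbol of the alphabet will be called *blank*. Let $B_N$ be the fraction of blank pixels in the output. Throughout, $N\ge3$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a stationary Markov field $P$ on a finite alphabet such that*
$$P(X_0\text{ is not blank})\le\varepsilon,\qquad \beta(E,F\mid W)\le\varepsilon|E|\,e^{-\operatorname{dist}(E,F)}\tag{1}$$
*for all finite $E,F,W$, and the following holds. For every $w\ge1$ and either scan, every generator satisfying Assumption 1 has*
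$$\mathbb E B_N\le\frac{128\log N}{\delta^3N}+\frac{(2w+1)^2}{N^2}.$$

**Remark 2.** Suppose a model's prediction depends only on the context, and its expected log-loss is finite for each context shape. There are finitely many contexts, so the model has coverage for some $\delta>0$ that does not depend on $N$. It therefore either outputs impossible images with positive probability or has $\mathbb EB_N\to0$. Neither part of Assumption 1 can be dropped. The all-blank generator is valid, and independent sampling from the one-pixel marginal has coverage.

**Theorem 2.** *For the field of Theorem 1 there are constants $c_0,C,n_0>0$ such that the following holds for either scan.*

1. *For all $w\ge1$, the exact generator satisfies $\mathbb EB_N\le e^{Cw^2}(\log N)/N$. Its output is also within total variation distance $\varepsilon N^2e^{-w}$ of the law of $P$ on an $N\times N$ square.*
2. *Let $N\ge n\ge n_0$, $1\le w\le c_0\sqrt{\log n}$ and $1\le K\le n$. With probability at least $1-1/n$ over the exemplar, NNR uses only exact matches and $\mathbb E[B_N\mid Y]\le N^{-1/2}$.*

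Thus the exact generator is almost perfect on outputs exponentially larger than its window, and it still collapses on sufficiently large ones.

The field of Theorem 1 forbids some patterns. Forbidding none does not restore a guarantee.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and either scan.*

1. *There is a finite alphabet with the following property. For every $w$, some stationary Markov field on it satisfies (1), makes every pattern possible, and has an exact generator with $\mathbb EB_N\le\varepsilon$ for some $N$.*
2. *On a countable alphabet, a single such field works for all $w$.*
3. *For every $w$ there is a stationary field $Z$ with values in $[0,1]$ whose finite-dimensional densities are Lipschitz and positive on the open cube, and which satisfies the mixing bound in (1) for $W=\emptyset$. It has $\mathbb P(Z_v\le1/2)\ge1-2\varepsilon$, while the exact generator has $\mathbb P(Z^*_v\le1/2)\le\varepsilon$ at some site $v$.*

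**Remark 3.** In our notation, Theorem 3 of [7] asserts that spiral resampling recovers the law of every $(w+1)\times(w+1)$ square, for a class of fields that includes those in part 3. The one-step conditional laws of that sampler converge uniformly to the true ones ([7], Theorem 2 and Section 4.3). The true conditionals are continuous in the context, so the limit on a fixed output square is the exact generator. Part 3 therefore contradicts the assertion already for one pixel. The induction described there needs the law of the whole context, while its hypothesis supplies only the laws of smaller squares.

We build the example from a tile set, a measure on tilings, and a counting bound.

### 3.1 A tile set with nested frames

Edges carry one of five labels: the blank label $0$, the *openers* $L_1,L_2$, or the *closers* $R_1,R_2$. The index is the *color*. We write a tile as $(h,a)\to(b,g)$. Its *inputs* $h,a$ are on the left and top edges, and its *outputs* $b,g$ are on the bottom and right edges. For any label $x$ and color $c$, the basic tiles are:

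| Name | Tile |
|---|---|
| vertical | $(0,x)\to(x,0)$ |
| horizontal | $(x,0)\to(0,x)$ |
| birth | $(0,0)\to(L_c,R_c)$ |
| turn down | $(R_c,0)\to(R_c,0)$ |
| turn right | $(0,L_c)\to(0,L_c)$ |
| cancel | $(L_c,R_c)\to(0,0)$ |
| erase | $(L_c,R_{3-c})\to(0,L_c)$ |

The tile set $\mathcal T$ consists of all tiles obtained from a basic tile by any number of the following changes:

- replace a blank input by an opener, which *dies* there;
- replace a blank output by a closer, which is *created* there.

The blank tile has four blank labels. A tiling is *valid* if adjacent tiles agree on their common edge.

A birth, two turns and a cancellation form the corners of a rectangular frame. Its bottom side erases closers of the other color:

```
 birth ────── R1 ──────┐
   │      created      │
  L1         │ R2      R1
   │         │         │
   └── L1 ─ erase ── cancel
```

The top side of a frame cannot cross a closer. Hence a frame can erase only closers that appeared after it. Any finite pattern can be enclosed in frames that remove it, and so will be possible. A generator with a finite window, however, cannot tell whether those frames were ever opened.

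The following pairs of labels are *forbidden corners*:

- $h$ and $a$ are both closers;
- $h$ is a closer and $b$ is an opener;
- $b$ and $g$ are both openers;
- $a=R_c$ and $g=L_c$ for the same $c$.

No basic tile has a forbidden corner. The changes add no input closers or output openers, so no tile in $\mathcal T$ has one.

A *stage* is a rectangle together with an initial segment of one adjacent side, traversed as in the spiral scan. Every set generated by either scan, from the seed onward, is a stage. Quarter turns map stages to stages. A valid tiling of a stage is *open* if the stage is a rectangle, or if the two labels facing the next site of the side do not form a forbidden corner.

**Proposition 1.** *Every open tiling of a stage contained in a square of side $m$ extends to a valid tiling of $\mathbb Z^2$ that is blank outside a square of side $22m$ containing the stage.*

### 3.2 A sparse Markov field on tilings

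Fix $z\in(0,1)$ and $\eta\in[0,1]$. Give a tiling $y$ with finitely many non-blank tiles the weight
$$\omega(y)=z^{\#\{\text{non-blank tiles}\}}\,\eta^{\#\{\text{mismatched edges}\}},\qquad 0^0=1.$$
For finite $V$, let $\mu_V$ be the probability measure proportional to $\omega$ on tilings that are blank outside $V$.

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there is a $z$ such that, for all $\eta\in[0,1]$, the measures $\mu_V$ converge as $V\uparrow\mathbb Z^2$ to a stationary Markov field $\mu^\eta$ satisfying (1) with $\varepsilon/4$ in place of $\varepsilon$. Its finite-dimensional laws are continuous in $\eta$. If $y$ is blank outside a square $S$ of side $m$, then*
$$\mu^\eta(X_S=y_S)\ge2^{-(m+2)^2}\omega(y).\tag{2}$$

Let $P^\eta$ be the field on $\mathcal T^4$ made of four independent layers of law $\mu^\eta$, rotated by $0,1,2,3$ quarter turns. Each layer is read in its own orientation. A pixel is blank if all four of its tiles are blank. Total variation is subadditive over products, so $P^\eta$ satisfies (1). The field of Theorem 1 is $P=P^0$.

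The measure $\mu^0$ is supported on valid tilings. Propositions 1 and 2 therefore give two facts.

- **(F1)** A pattern on a stage is possible under $P$ if and only if each of its layers is open.
- **(F2)** Every possible pattern within a square of side $2w+1$ has probability at least $e^{-C_1w^2}$, where $C_1$ depends only on $\varepsilon$.

For (F2), first extend the pattern to a possible pattern on the whole square.

### 3.3 Accumulation of closers

For inputs that are not both closers, define the *stop tile* to have outputs $(R,0)$. Here $R$ is the input closer if there is one, and $R_1$ otherwise. In a stop tile, all input openers die. An input closer leaves through the bottom edge, and if there is none, a closer is created there.

**Proposition 3.** *Let $T$ consist of at most $N$ consecutive rows, each an interval of at most $N$ sites whose columns include those of the row above. Suppose a random valid tiling of $T$ is revealed in raster order along a filtration, and the top labels of each row are known before the row starts. Suppose the stop tile has conditional probability at least $\delta$ at every site other than the first of its row. Then the expected number of blank tiles in $T$ is at most $32N(\log N)/\delta^3$.*

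## 4 Proofs

### 4.1 Proof of Proposition 1

We first complete the unfinished side. If the known labels at the next site do not form a forbidden corner, the following tile belongs to $\mathcal T$.

| Side | Known | Tile |
|---|---|---|
| bottom | $h,a$ | $(h,a)\to(h,0)$ if $h$ is a closer; otherwise $(h,a)\to(a,0)$ |
| right | $h,b$ | $(h,0)\to(L_c,R_c)$ if $b=L_c$; otherwise $(h,0)\to(b,h)$ |
| top | $b,g$ | $(0,g)\to(b,g)$ if $g$ is an opener; otherwise $(0,b)\to(b,g)$ |
| left | $a,g$ | $(L_c,R_c)\to(0,g)$ if $a=R_c$ and $g$ is not an opener; otherwise $(g,a)\to(0,g)$ |

In each case the label passed to the following site of the side is blank. Forbidden corners contain no blank label, so the step can be repeated. We obtain a validly tiled rectangle with $k\le m$ rows and at most $m$ columns.

We now make its boundary blank. In the added rows and columns, vertical lines continue downward unless stated otherwise, and unused tiles are blank.

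*Right boundary.* Add $k$ columns on the right, numbered outward. An opener leaving row $t$ dies in column 1. A closer leaving row $t$ travels to column $k+1-t$ and turns down. Lower rows use nearer columns, so no lines collide.

*Left boundary.* Add $k$ columns on the left, numbered outward. If row $t$ needs an opener, it descends from the top in column $t$ and turns right in row $t$. The nearer columns are empty by then. If row $t$ needs a closer, it is created on the right edge of column 1. The rectangle now has width at most $3m$ and blank left and right boundaries.

*Top boundary.* Add one row above for each column. Use these rows, from the top down, to produce the required top labels from left to right. A closer is simply created. An opener comes from a birth, whose closer travels right and turns down in a new column beyond the rectangle. Each such column is chosen nearer than the previous one, so the closer crosses only empty columns. The width is now at most $6m$ and the height at most $4m$.

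*Bottom boundary.* Add a row below in which all openers die. The bottom boundary now carries only closers, of which $r\le6m$ have color 1. Above everything built so far, place one birth of color 2 and then $r+1$ nested births of color 1. Their openers descend to the left of the construction, and their closers descend to its right.

Below the construction, turn these openers right, one per row, innermost first. The first $r$ cancel the $r$ closers of color 1 and erase the closers of color 2 that they meet. The next erases the remaining closers of the construction and cancels the innermost added closer. Only closers of color 1 now remain inside the outer frame. Its opener erases them and cancels its own closer.

This last step adds $2(r+2)$ rows and columns. The result has blank boundary, width at most $18m+4$ and height at most $16m+5$. Both are at most $22m$. ∎

### 4.2 Proof of Proposition 2

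Set $\rho=(\varepsilon/32)^2$ and $z=\rho/(64|\mathcal T|)$.

**Lemma 1.** *For all finite $V,G$ and all $\eta\in[0,1]$, we have $\mu_V(\text{no site of }G\text{ is blank})\le\rho^{|G|}$.*

*Proof.* A *figure* $\gamma$ is a finite connected set with a non-blank tile at each site. At most $(16|\mathcal T|)^k$ figures of size $k$ contain a given site, since a walk of fewer than $2k$ steps traverses a spanning tree. With $\lambda=2/\rho$, this gives $\sum_{\gamma\ni v}(\lambda z)^{|\gamma|}\le1$.

The probability that given disjoint figures are all components of the non-blank set is at most $\prod_\gamma z^{|\gamma|}$. Indeed, replacing them by blank tiles is injective and multiplies the weight by at least the reciprocal of this product.

If no site of $G$ is blank, the components meeting $G$ have total size at least $|G|$. Assign each to its first site in $G$ and sum over all families. The probability is at most
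$$\lambda^{-|G|}\prod_{v\in G}\Big(1+\sum_{\gamma\ni v}(\lambda z)^{|\gamma|}\Big)\le\rho^{|G|}.\qquad∎$$

Consider any coupling of $X\sim\mu_V$ and $X'\sim\mu_{V'}$. If they disagree at every site of a path, one of them is non-blank on at least half of it. By Lemma 1, the probability that some self-avoiding path of $d+1$ disagreeing sites starts in $E$ is at most
$$|E|\,4^d\cdot2\cdot2^{d+1}\rho^{(d+1)/2}\le|E|(8\sqrt\rho)^{d+1}\le\tfrac\varepsilon4|E|e^{-d}.\tag{3}$$

Let $\mathcal C$ be the union of the components of $\{v:X_v\ne X'_v\}$ that meet $E$. Following [1], exchange $X$ and $X'$ on $\mathcal C$. This map is an involution, preserves $\mathcal C$, and exchanges $X_E$ with $X'_E$. It also preserves $\omega(X)\omega(X')$, because the two tilings agree on the sites outside $\mathcal C$ that are adjacent to it.

*Existence.* Take $X,X'$ independent, and suppose $V\cap V'$ contains all sites within distance $d$ of $E$. On the event $\mathcal C\subset V\cap V'$, the exchange preserves the joint law. Hence the laws of $X_E$ and $X'_E$ differ by at most (3).

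The measures therefore converge, uniformly in $\eta$, to a limit that does not depend on how $V$ grows. This gives stationarity and continuity in $\eta$. Under $\mu_V$, the conditional law on a finite subset of $V$ is a fixed function of the adjacent tiles. This identity passes to the limit, so $\mu^\eta$ is Markov.

*Mixing.* Draw $X\sim\mu_V$, and then draw $X'$ from $\mu_V$ conditioned on $X'_W=X_W$. Both have marginal law $\mu_V$. Given $X_{F\cup W}$, they are independent and have the two conditional laws in the definition of $\beta(E,F\mid W)$.

The set $\mathcal C$ avoids $W$. On the event that it also avoids $F$, the exchange preserves this conditional joint law. Thus $\beta(E,F\mid W)\le\mathbb P(\mathcal C\cap F\ne\emptyset)$, which is bounded by (3) with $d=\operatorname{dist}(E,F)$. The coefficient is continuous in the law on $E\cup F\cup W$, so the bound passes to the limit. Lemma 1 with $G=\{0\}$ gives the other part of (1).

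*Lower bound.* Let $S^+$ be $S$ enlarged by one site on each side, and let $V\supset S^+$. Then
$$\mu_V(X_{S^+}=y_{S^+})=\omega(y)\,\mu_V(S^+\text{ is blank}).$$
Conditioning $\mu_V$ on some sites being blank removes them from $V$. Applying Lemma 1 one site at a time, the last probability is at least $(1-\rho)^{|S^+|}\ge2^{-(m+2)^2}$. This proves (2). ∎

### 4.3 Proof of Proposition 3

Fix one description of each tile as a basic tile with deaths and creations. For stop tiles, use the description in Section 3.3. We can then follow individual openers and closers through $T$. A site is *regular* if it is not the first of its row.

*The word along the frontier.* Just before a site is processed, list the bottom labels of the finished part of its row, then its left label, then the top labels of the unfinished part. This word changes in three ways.

- At the start of a row, labels entering $T$ are added at the two ends. At most $2N$ enter in total, one per row and one per column.
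- At a site, the consecutive letters $(h,a)$ are replaced by $(b,g)$. Surviving openers and closers keep their order.
- At the end of a row, the last letter leaves $T$.

The opener and closer of a birth form a *pair* until one of them disappears. All other openers and closers are *unpaired*. We claim that, at all times, pairs are nested or disjoint, and no unpaired opener lies inside a pair.

Entries, deaths, creations and births clearly preserve this. If a paired closer leaves $T$, its pair was outermost, so its opener lies inside no pair. It remains to consider an opener that cancels or erases the closer immediately to its right.

- If the opener is paired, nesting implies that the closer is either its partner or an unpaired closer inside its pair. Partners have the same color, so they cancel and disappear together.
- If the opener is unpaired, so is the closer, since otherwise the opener would lie inside a pair.

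The claim follows. The argument also shows that a surviving opener loses its partner only when that partner leaves $T$. Hence at most $3N$ openers are ever unpaired.

*Few closers become free.* Call a closer *free* if it is unpaired and lies inside no pair. A new pair encloses nothing at birth, so a free closer stays free until it disappears. By the two cases above, it can disappear only by leaving $T$ or by meeting an unpaired opener.

At a regular site with an unpaired opener as an input, that opener dies with conditional probability at least $\delta$. Each opener dies at most once, so the expected number of such sites is at most $3N/\delta$. There are at most $N$ non-regular sites, and each site removes at most one closer. At most $N$ closers leave at the ends of rows, and at most $N$ remain in the final word. Thus the number $\Phi$ of closers that are ever free satisfies
$$\mathbb E\Phi\le3N+3N/\delta\le6N/\delta.$$

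Call a regular site *active* if placing the stop tile there would produce a new free closer, either by creating one or by freeing an existing one. This is determined by the past. Each closer becomes free at most once, so
$$\mathbb E\,\#\{\text{active sites}\}\le\mathbb E\Phi/\delta\le6N/\delta^2.\tag{4}$$

*Pairs are narrow.* Let $D=\lceil3(\log N)/\delta\rceil\le4(\log N)/\delta$. Let $\mathcal G$ be the event that every $D$ consecutive regular sites of a row include a stop tile. Then $\mathbb P(\mathcal G^c)\le N^2(1-\delta)^D\le1/N$. A stop tile has a blank right label. So on $\mathcal G$, the closer of a birth passes horizontally through at most $D-1$ sites.

*Blank tiles lie near active sites.* Work on $\mathcal G$, and let $v$ be a regular site that receives the blank tile. Consider the word just before $v$ is processed. If the two blank inputs of $v$ lie inside no pair, the stop tile would create a free closer, so $v$ is active.

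Otherwise, take the outermost pair containing them. Its opener is on the bottom edge of a site $u$ to the left of $v$. Its closer is on the top edge of a site to the right of $v$, so the pair was born in an earlier row. A horizontal opener never turns down, and a vertical closer never turns right. Hence the opener entered $u$ from the top and is still in its birth column, while the closer is in the column where it turned down. It follows that $v$ is at most $D-1$ sites to the right of $u$.

Now consider any pair that enclosed this one just before $u$ was processed. Its closer was to the right of $v$. If its opener was on a finished bottom edge, that pair would still exist at $v$, contrary to our choice. So its opener was the left input of $u$. The stop tile at $u$ kills both input openers, and would therefore have freed the closer of our pair. Thus $u$ is active or non-regular.

On $\mathcal G$, every blank tile is consequently at most $D-1$ sites to the right of an active or non-regular site. By (4),
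$$\mathbb E\,\#\{\text{blank tiles}\}\le D\Big(\frac{6N}{\delta^2}+N\Big)+N^2\,\mathbb P(\mathcal G^c)\le\frac{8DN}{\delta^2}\le\frac{32N\log N}{\delta^3}.\qquad∎$$

### 4.4 Proof of Theorem 1

We have already shown (1). For the raster scan, let $T$ be all rows but the first, and use the unrotated layer. For the spiral scan, divide the sites outside the seed into four sectors, according to the side on which they were added. Each sector consists of the bottom sides for one layer. Let $T$ be that sector and use that layer.

In the orientation of the chosen layer, $T$ has the shape and order required by Proposition 3. The top labels of each row are known before it starts, and the tiling is valid by Assumption 1.1. We use the filtration of all generated pixels.

Fix a regular site $v\in T$ and a past of positive probability. By validity, some symbol at $v$ extends this past to a possible pattern. Replace its tile in the chosen layer by the stop tile with the same inputs. Only the left and top neighbors of $v$ have been generated, so the layer remains valid. It is open because the new right label is blank.

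By (F1), the modified pattern is possible, and so is its restriction to $v$ and the context. Coverage now gives the stop tile conditional probability at least $\delta$, and Proposition 3 applies.

A blank pixel is blank in every layer. The expected number of blank pixels is therefore at most $N+32N(\log N)/\delta^3$ for the raster scan, and at most $(2w+1)^2+128N(\log N)/\delta^3$ for the spiral scan. Divide by $N^2$. ∎

### 4.5 Proof of Theorem 2

**Lemma 2.** *Suppose the seed is possible and, whenever the context is possible, the generator draws only symbols that form a possible pattern with it. Then Assumption 1.1 holds.*

*Proof.* We show by induction that every layer of the generated pattern is open. If this holds before site $v$, then (F1) shows that the context is possible. The new symbol forms a possible pattern with the context, and $w\ge1$, so its tiles match their generated neighbors.

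If the side is unfinished, the two generated neighbors of the next site are $v$ and a diagonal neighbor of $v$. Both belong to this possible pattern. In each layer, their tiles thus occur together in a valid tiling of the plane and cannot form a forbidden corner. This completes the induction, and (F1) gives validity. ∎

*Part 1.* The exact generator is valid by Lemma 2. A conditional probability is at least the corresponding joint probability, so (F2) gives coverage with $\delta=e^{-C_1w^2}$. Theorem 1 yields the first bound.

For the second, generate a sample of $P$ in scan order from its full conditionals, using the same seed. Couple each step maximally with the exact generator while the two agree. The first disagreement occurs at $v$ with probability at most $\beta(\{v\},F\mid W)\le\varepsilon e^{-w}$, where $W$ is the set of context sites and $F$ is the rest of the past. Sum over $v$.

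*Part 2.* Put $p=e^{-C_1w^2}$. Fix a possible pattern on a square of side $2w+1$, and let $M$ count its occurrences in $Y$. For large $n$, (F2) gives $\mathbb EM\ge pn^2/2$.

By (1), occurrences at a relative shift $u$ with $\|u\|_\infty>4w$ have covariance at most $(2w+1)^2e^{-\|u\|_\infty/2}$. Bounding the other covariances by one gives $\operatorname{Var}M\le C_2w^2n^2$. There are at most $|\mathcal T|^{4(2w+1)^2}$ patterns. By Chebyshev's inequality and a union bound, all possible ones occur at least $pn^2/4$ times, except with probability $e^{C_3w^2}/n^2$.

Choose $c_0$ small and $n_0$ large, so that this probability is at most $1/n$ and $p/4\ge n^{-1/10}$. Outside the exceptional event, every possible context has at least $n\ge K$ exact matches. Both selection rules then draw uniformly from the exact matches.

Almost surely, every pattern in $Y$ is possible, so Lemma 2 applies. In particular, all contexts encountered are possible. Each possible continuation has at least $pn^2/4$ occurrences among at most $n^2$ candidates, which gives coverage with $\delta=n^{-1/10}$. For $N\ge n\ge n_0$, Theorem 1 gives
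$$\mathbb E[B_N\mid Y]\le128N^{-7/10}\log N+(2w+1)^2N^{-2}\le N^{-1/2}.\qquad∎$$

### 4.6 Proof of Theorem 3

*Part 1.* Fix $w$, and use Theorem 2 to choose $N$ such that the exact generator of $P^0$ has $\mathbb EB_N\le\varepsilon/2$. For $\eta>0$, every pattern is possible under $P^\eta$ by (2).

The probability that the exact generator of $P^\eta$ outputs a given image is a finite product of ratios of marginal probabilities. If this probability is positive at $\eta=0$, all the denominators are positive there, so it is continuous at $0$. These images carry total mass one at $\eta=0$. Hence the output laws converge in total variation as $\eta\downarrow0$, and a small $\eta>0$ works. The same $\eta$ can be used for the finitely many seed sizes.

*Part 2.* For each $k\ge1$, take the field from part 1 with window radius $k$ and with $\varepsilon2^{-k}$ in place of $\varepsilon$. Form their independent product, and call a pixel blank if all its coordinates are blank. The product is stationary and Markov, and satisfies (1) by summation.

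By the Borel–Cantelli lemma, each pixel has finitely many non-blank coordinates, so the alphabet is countable. A pattern on a finite set $E$ is blank in all but finitely many coordinates. Coordinate $k$ is blank on $E$ with probability at least $1-|E|\varepsilon2^{-k}$, so every pattern has positive probability.

The exact generator acts independently on the coordinates. With window radius $w$, coordinate $w$ alone forces $\mathbb EB_N\le\varepsilon$ for a suitable $N$.

*Part 3.* Choose Lipschitz densities $\varphi_x$, $x\in\mathcal T^4$, with disjoint supports. Place the support for the blank symbol in $(0,1/2)$ and the others in $(1/2,1)$. Let $\psi$ be any Lipschitz density on $[0,1]$ that is positive on $(0,1)$. Given $X\sim P^0$, draw the $Z_v$ independently with densities $(1-\zeta)\varphi_{X_v}+\zeta\psi$.

For $0<\zeta\le\varepsilon$, the finite-dimensional densities are as required and $\mathbb P(Z_v\le1/2)\ge1-2\varepsilon$. Independent randomization at each site cannot increase $\beta(E,F\mid\emptyset)$.

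At $\zeta=0$, the value $Z_v$ determines $X_v$. The exact generator is then that of $P^0$, followed by independent draws from the $\varphi_x$. With $N$ as in part 1, some site $v$ has $\mathbb P(Z_v^*\le1/2)\le\varepsilon/2$. As $\zeta\downarrow0$, the output density converges wherever the density at $\zeta=0$ is positive, by the argument of part 1. The output laws therefore converge in total variation, and a small $\zeta>0$ works. ∎

## 5 Conclusion

The Markov property, rapid mixing and exact local conditionals do not guarantee that sequential resampling preserves a texture. In our example no fixed window works, and collecting more data does not help. The errors that a finite window allows cannot be undone, so they accumulate until they fill the image.

Several questions remain. We do not know whether one strictly positive, rapidly mixing Markov field on a finite alphabet can defeat all windows. For our field, the necessary window radius lies between orders $\sqrt{\log N}$ and $\log N$. Our finite-sample result does not cover radii above $c_0\sqrt{\log n}$, where the exemplar need not contain every possible context. Random scan orders and patch-based synthesis would also need a separate analysis.

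## References

[1] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics* 152, 1993.

[2] M. Delacourt, V. Poupet, M. Sablik and G. Theyssier. Directional dynamics along arbitrary curves in cellular automata. *Theoretical Computer Science* 412, 2011.

[3] A. A. Efros and T. K. Leung. Texture synthesis by non-parametric sampling. *ICCV*, 1999.

[4] X. Emery. Properties and limitations of sequential indicator simulation. *Stochastic Environmental Research and Risk Assessment* 18, 2004.

[5] Y. Genin and Y. Kamp. Counterexample in the least-square inverse stabilisation of 2D recursive filters. *Electronics Letters* 11, 1975.

[6] F. Guardiano and R. M. Srivastava. Multivariate geostatistics: beyond bivariate moments. *Geostatistics Tróia '92*, 1993.

[7] E. Levina and P. J. Bickel. Texture synthesis and nonparametric resampling of random fields. *Annals of Statistics* 34, 1751–1773, 2006.

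[8] A. Najafgholizadeh and M. Afsharchi. Infinite worlds from one example: what local generators must share. arXiv:2611.01048, 2026.

[9] A. van den Oord, N. Kalchbrenner and K. Kavukcuoglu. Pixel recurrent neural networks. *ICML*, 2016.

[10] L. Raad, A. Davy, A. Desolneux and J.-M. Morel. A survey of exemplar-based texture synthesis. arXiv:1707.07184, 2017.

[11] C. E. Shannon. A mathematical theory of communication. *Bell System Technical Journal* 27, 1948.

[12] L. Truquet. On a nonparametric resampling scheme for Markov random fields. *Electronic Journal of Statistics* 5, 1503–1536, 2011.

[13] W. Xi. When do local score models extrapolate across size? A diagnostic theory and benchmark. arXiv:2606.09705, 2026.
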